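\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fee}{\mathrm{fee}}

\begin{document}
\title{The Price of Moving Straight\\ in Budget-Limited Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Scaled Scoring Mechanism of Fortnow and Sami moves a market's forecast
straight towards the belief of a budget-limited trader, but it leaves most of
her deposit idle. We determine how much of this waste is necessary. We consider
deterministic, truthful, bounded-loss mechanisms with straight-line updates, in
which all probabilities are at least $\delta$. The efficiency of a mechanism is
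the fraction of the profit from betting her whole budget at the quoted odds that
every trader is guaranteed, as the budget tends to zero.

With $k\ge3$ outcomes, the optimal efficiency is exactly $\delta/(1-\delta)$ if
the mechanism remembers only its forecast, and a sybilproof mechanism attains
it. With unrestricted memory the supremum is exactly $2\delta$. For $d$ binary
events with separable payoffs, the corresponding values are asymptotic to
$2\delta/\sqrt d$ and $\delta$ as $d$ grows. The impossibility results assume no
smoothness or continuity. Our mechanisms with memory are not claimed to be
sybilproof.
\end{abstract}

\section{Introduction}\label{sec:intro}
A prediction market pays for information by letting people bet on it. Suppose
that four candidates $A,B,C,D$ are each quoted at 25\%, and a trader with a
dollar believes that $A$ should be at 30\% and $B$ at 20\%. Under Hanson's
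market scoring rule~\cite{Han03}, if the market is deep, she spends the dollar
on $A$ and expects to gain about twenty cents. The market does not learn what
she thinks of $B$.

Fortnow and Sami~\cite{FS12} showed that this defect is general. With three or
more outcomes, no smooth, quasiconcave market scoring rule always leads a
budget-limited trader to move the forecast along the segment to her belief. They
escaped the impossibility with the Scaled Scoring Mechanism (SSM), which takes
the budget as a deposit and shrinks both the bet and the update in proportion to
it. As they point out, the trader can then no longer stake everything she has
deposited. The cost is large: her return is quadratic in her disagreement with
the market, while the return on an ordinary bet is linear. This suggests a
question. If the forecast has to move straight, what fraction $\eta$ of the
return on an ordinary bet can be guaranteed to traders with small budgets?

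We answer it for deterministic mechanisms that are truthful, prevent default,
have limited loss, treat their forecast as a price, and move straight towards
the reported belief, reaching it for a suitable budget. Beliefs and forecasts
give every outcome (or each side of every binary event) probability at least
$\delta$. The table shows the supremum of the achievable $\eta$. A mechanism is
memoryless if its only state is the forecast.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
 & memoryless & unrestricted memory\\ \hline
$k\ge3$ outcomes & $\delta/(1-\delta)$ & $2\delta$\\
$d\ge2$ binary events, separable payoffs &
 between $\frac{2\delta}{\sqrt d+1}$ and $\frac{2\delta}{\sqrt d}$ &
 between $\delta$ and $\frac{d}{d-1}\delta$
\end{tabular}
\end{center}

\noindent
For comparison, the SSM with the quadratic or logarithmic rule has $\eta=0$,
and with two outcomes the logarithmic market scoring rule has $\eta=1$.

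The example explains why some waste is necessary. Let the next trader want to
shift probability back from $A$ to $B$. To earn a full return, she must bet on
$B$. If both updates are straight, the forecast can end where it began, and the
market maker will have sold the event ``$A$ or $B$'' without raising its price.
Repeating this makes its loss unbounded. In section~\ref{sec:general} we turn
this observation into the upper bounds of the right-hand column.

A memoryless mechanism faces a second obstacle. We show in
section~\ref{sec:memoryless} that, at a dense set of forecasts, a trader's
limiting return depends only on a Euclidean norm of her disagreement. The return
on an ordinary bet is polyhedral, and the mismatch gives the left-hand column.
Section~\ref{sec:spherical} meets these bounds with a spherical scoring rule
tuned to the market. Section~\ref{sec:memory} shows that the second obstacle
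disappears when the market maker can consult its accumulated position. For $d$
binary events, memory is thus worth a factor of about $\sqrt d/2$.

We review earlier work in section~\ref{sec:related} and give the model in
section~\ref{sec:model}. Section~\ref{sec:discussion} discusses the scope of the
results.

\subsection{Related Work}\label{sec:related}
The closest work after~\cite{FS12} is by Devanur, Dud\'ik, Huang and
Pennock~\cite{DDHP15}. They characterize optimal budget-limited trades in
cost-function markets and rederive the impossibility result of~\cite{FS12}. Both
negative results concern a fixed scoring rule under which any affordable trade
is allowed. Neither applies to the SSM, whose update comes from Resnick and
Sami~\cite{RS07}, or to other mechanisms that restrict the use of a deposit. Our
bounds cover these mechanisms, and we know of no earlier quantitative bound for
them. Abernethy {\it et al.}~\cite{AKLS14} analyze budget-limited trades that
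interpolate the natural parameters of an exponential family. Gu {\it et
al.}~\cite{GKSWX26} show that a bet which always converts accuracy under a given
scoring rule into profit must be asymptotically parallel to the score
difference. Lemma~\ref{lem:ellipsoid} uses a similar alignment, with a scoring
rule that we must first extract from the mechanism.

Idle deposits have also been studied in one-shot wagering. Freeman, Pennock and
Vaughan~\cite{FPV17} show that Pareto optimality conflicts with truthfulness,
individual rationality and budget balance. Chen, Liu and Wang~\cite{CLW19} put
whole wagers at risk by adding lotteries. We measure expected profit, which a
fair lottery cannot increase.

We borrow several ideas. The potential in Lemma~\ref{lem:potential} is a
supremum over paths, as in Rockafellar's treatment of cyclic
monotonicity~\cite{Roc70}. The cone condition in Lemma~\ref{lem:hessian} is the
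one that Kovalev~\cite{Kov07} showed to imply quasiconformality; we prove the
consequence that we need. Section~\ref{sec:spherical} rests on Friedman's
observation~\cite{Fri83} that the spherical rule ranks reports by a metric. The
steering in section~\ref{sec:memory} follows Blackwell's approachability
strategy~\cite{Bla56}, and its performance is governed by norms of projections
onto hyperplanes, a subject that goes back to Bohnenblust~\cite{Boh38}.

\section{Model}\label{sec:model}
\paragraph*{Outcomes and Distributions}
The outcomes form a finite set $\Omega$ that spans a Euclidean affine space of
dimension $d\ge2$. Gradients and interiors are taken in this space. Let $P$ be
the convex hull of $\Omega$. A belief or forecast is an expected outcome, and
lies in a compact convex set $Q$ inside the interior of $P$. We study two
markets.
\begin{itemize}
\item The {\em multi-outcome market} has $\Omega=\{e_1,\dots,e_k\}$ with
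$k=d+1\ge3$. Here $P$ is the probability simplex and
$Q=\{q\in P: q_i\ge\delta\ \forall i\}$, where $0<\delta<1/k$.
\item The {\em multidimensional market} has $\Omega=\{0,1\}^d$ and
$Q=[\delta,1-\delta]^d$, where $0<\delta<1/2$.
\end{itemize}
A {\em contract} is an affine function $x$. Its holder receives the net payoff
$x(\omega)$ under outcome $\omega$, so a risk-neutral trader with belief $p$
values it at $x(p)$. In the first market every payoff vector is a contract. In
the second, the contracts are the separable payoffs, with one term for each
event.

\paragraph*{Mechanisms and Sequential Updates}
Traders arrive one at a time, and each reports a belief $p\in Q$ and a budget
$b>0$. As in~\cite{FS12}, a budget can be understated but not overstated. If the
forecast is $q\in Q$, the mechanism issues a contract $x_{p,b}$ and a new
forecast $q'$. Both are arbitrary deterministic functions of the report and of
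all earlier reports.

\begin{definition}
A {\bf straight-line mechanism} satisfies the following after every history.
\begin{enumerate}
\item[(M1)] Truthfulness: $x_{p,b}(p)\ge\max\{0,x_{p',b'}(p)\}$ for all
$p'\in Q$ and $b'\le b$.
\item[(M2)] No default: $x_{p,b}\ge-b$ on $\Omega$, and hence on $P$.
\item[(M3)] Straight updates: $q'$ lies on the segment $[q,p]$, and for each $p$
some budget gives $q'=p$.
\item[(M4)] Limited loss: the sum of the contracts issued is at most a fixed
constant on $\Omega$, and hence on $P$.
\item[(M5)] The forecast is a price: $x_{p,b}(q)\le0$.
\end{enumerate}
It is {\bf memoryless} if $x_{p,b}$ and $q'$ depend on the history only through
$q$. It is {\bf strict} if $x_{p,b}(p)>x_{p',b}(p)$ whenever $p'\ne p$. It is
{\bf sybilproof} if no sequence of consecutive reports with total budget $b$ is
worth more than $x_{p,b}(p)$ under belief $p$.
\end{definition}

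The SSM takes a strictly proper, concave scoring rule $S$, sets
$\lambda=\min\{1,b/B\}$ for a constant $B$, pays $\lambda(S_p-S_q)$, and moves
to $q+\lambda(p-q)$. It has all of these properties.

\paragraph*{Budgets and Efficiency}
A bet at the quoted odds is a contract $\omega\mapsto z\cdot(\omega-q)$. The best
expected profit from such a bet, with unit budget and belief $q+v$, is
\[
N_q(v)=\max\{z\cdot v:\ z\cdot(q-\omega)\le1\ \ \forall\omega\in\Omega\}
      =\min\{t\ge0:\ v\in t(q-P)\}.
\]
In our two markets this is $\max_i v_i/q_i$ and
$\max_i\max\{v_i/q_i,\,-v_i/(1-q_i)\}$, respectively.

We write $c,C$ for positive constants that may change from line to line, but do
not depend on histories or reports. The function $N_q$ is sublinear and
continuous in $q$, and $c|v|\le N_q(v)\le C|v|$. By (M2) and (M5), every
contract $x=x_{p,b}$ has $\nabla x\cdot(q-\omega)\le b$ for all $\omega$.
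Therefore
\begin{equation}\label{eq:cap}
x(p)\le\nabla x\cdot(p-q)\le b\,N_q(p-q),\qquad |\nabla x|\le Cb .
\end{equation}

\begin{definition}
A mechanism is {\bf $\eta$-efficient} if there is a function $\epsilon(b)\ge0$,
tending to $0$ as $b\to0$, such that after every history and for every report
\[
x_{p,b}(p)\ \ge\ b\,\bigl(\eta\,N_q(p-q)-\epsilon(b)\bigr).
\]
\end{definition}

The term $\epsilon(b)$ allows for the movement of prices during the trade. In
the SSM with the quadratic or logarithmic rule, the profit is $O(b|p-q|^2)$, so
it is not $\eta$-efficient for any $\eta>0$.

\section{An impossibility result for arbitrary mechanisms}\label{sec:general}
We begin with a general form of the back-and-forth trading from the
introduction.

\begin{lemma}\label{lem:pump}
Let $\pi=\sum_j\alpha_j\omega_j$ be a convex combination of outcomes with all
$\alpha_j>0$. If some straight-line mechanism is $\eta$-efficient, then
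$\eta\min_jN_{q^*}(\pi-\omega_j)\le1$ for every $q^*\in Q$.
\end{lemma}
\begin{proof}
Suppose not, and put $v_j=\pi-\omega_j$. By continuity we may take $q^*$ in the
interior of $Q$. Then there are $\gamma>0$ and a ball $O\subset Q$ around $q^*$
with $\eta N_q(v_j)\ge1+2\gamma$ for all $j$ and all $q\in O$.

Since $\sum_j\alpha_jv_j=0$, every nonzero vector $a$ in the span of the $v_j$
has a negative inner product with one of them. By compactness,
$\min_ja\cdot v_j\le-c|a|$ on this span. Let $D=\max_j|v_j|$.

The first trader moves the forecast to $q^*$. Afterwards, when the forecast is
$q=q^*+a$, the next trader reports belief $q+rv_j$ and budget $b$, where $j$
minimizes $a\cdot v_j$. By (M3), the new displacement is $a+tv_j$ for some
$t\in[0,r]$. It remains in the span, and
\[
|a+tv_j|^2\le|a|^2-t\,(2c|a|-rD^2).
\]
So $|a|$ never exceeds $rD^2/(2c)+rD$. Fix $r$ small enough that all these
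forecasts and reports lie in $O$, and then fix $b$ with
$\epsilon(b)\le\gamma r$.

By efficiency and (\ref{eq:cap}), each of these contracts has
$r\,\nabla x\cdot v_j\ge br(1+\gamma)$. By (M2),
\[
x(\pi)=x(\omega_j)+\nabla x\cdot v_j\ \ge\ \gamma b .
\]
The sum of the contracts at $\pi$ is therefore unbounded, contradicting (M4).
\end{proof}

\begin{theorem}\label{thm:general}
An $\eta$-efficient straight-line mechanism has $\eta\le2\delta$ in the
multi-outcome market, and $\eta\le\frac{d}{d-1}\delta$ in the multidimensional
market with separable payoffs.
\end{theorem}
\begin{proof}
In the first market, take $q\in Q$ and $\pi=(q_1e_1+q_2e_2)/(q_1+q_2)$. Then
$N_q(\pi-e_1)=N_q(\pi-e_2)=1/(q_1+q_2)$, so $\eta\le q_1+q_2$. As $k\ge3$, we can
choose $q_1=q_2=\delta$.

In the second, take $q=\delta\one$ and the outcomes $\omega_j=\one-e_j$, whose
average is $\pi=(1-1/d)\one$. Coordinate $j$ of $\pi-\omega_j$ is $1-1/d$, so
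$N_q(\pi-\omega_j)\ge(1-1/d)/\delta$.
\end{proof}

\section{Impossibility results for memoryless mechanisms}\label{sec:memoryless}
Fix a memoryless straight-line mechanism that is $\eta$-efficient, with
$\eta>0$. Fix a point $q^*$ in the interior of $Q$ and a simplex $T\subset Q$
with $q^*$ in its interior. Let $O$ be an open ball around $q^*$ of radius less
than half the distance to the boundary of $T$. The constants in this section may
depend on $\eta$, $q^*$ and $T$, but not on the radius of $O$.

We first show that the contracts are close to those of a market scoring rule.

\begin{lemma}\label{lem:potential}
There are a convex function $G$ on $T$ and subgradients $g(q)\in\partial G(q)$
such that every trade with $q,p\in O$ satisfies
\[
|g(q')-g(q)-\nabla x_{p,b}|\le Cb\,|p-q| .
\]
\end{lemma}
\begin{proof}
For $q\in Q$ and a vertex $a$ of $T$, let $W(q,a)$ be the supremum of the summed
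contracts at $a$, over all finite sequences of trades that start from $q$. It is
finite by (M4), because $q$ can be reached from the initial forecast. Let $S_q$
be the affine function that equals $-W(q,a)$ at each vertex $a$. A trade from
$q$ to $q'$ with contract $x$ has $W(q,a)\ge x(a)+W(q',a)$. Hence
\[
s:=S_{q'}-S_q-x\ \ge\ 0\quad\mbox{on } T.
\]
For $q,p\in T$, choose a budget that gives $q'=p$. Then (M1) yields
$S_p(p)-S_q(p)\ge x(p)\ge0$. So $G(p)=S_p(p)=\max_{q\in T}S_q(p)$ is convex, and
$g(q)=\nabla S_q$ is a subgradient at $q$.

Now take any trade with $q,p\in O$. As $S_{q'}(q)\le S_q(q)$ and $x(p)\ge0$, we
have $s(q)\le x(p)-x(q)\le Cb|p-q|$. A nonnegative affine function on $T$
satisfies $|\nabla s|\le s(q)/\mathrm{dist}(q,\partial T)$, which gives the
claim.
\end{proof}

We use Alexandrov's theorem in the following form~\cite[Theorem 14.25]{Vil09}.
For a convex function $G$ and almost every interior point $q$, there is a
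symmetric positive semidefinite $H$ such that every choice of subgradients
satisfies
\begin{equation}\label{eq:alex}
g(q+v)=g(q)+Hv+o(|v|).
\end{equation}
Moreover, $H$ is the density of the absolutely continuous part of the
distributional Hessian. In general, $H$ may vanish almost everywhere even when
$G$ is strictly convex. Efficiency rules this out.

\begin{lemma}\label{lem:hessian}
If $O$ is small enough, then (\ref{eq:alex}) holds at some $q\in O$ with $H$
positive definite.
\end{lemma}
\begin{proof}
Take distinct $q,p\in O$ and put $e=(p-q)/|p-q|$. Call a budget $b$ {\em small}
if $\epsilon(b)\le\eta N_q(p-q)/2$. For such a budget, efficiency and
(\ref{eq:cap}) give $\nabla x_{p,b}\cdot e\ge cb$. If $O$ is small enough,
Lemma~\ref{lem:potential} then gives
\begin{equation}\label{eq:step}
(g(q')-g(q))\cdot e\ge cb,\qquad|g(q')-g(q)|\le Cb .
\end{equation}
So the increment of $g$ lies in the closed convex cone
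$\Gamma_e=\{y:|y|\le\Lambda\,y\cdot e\}$, for a constant $\Lambda\ge1$.

Let successive traders report $p$, each using the largest budget in
$\{1,\frac12,\frac14,\dots\}$ that is small at the current forecast, and stop if
the forecast reaches $p$. The distance to $p$ never increases. If it were
bounded away from zero, the budgets would be too, and $g\cdot e$ would tend to
infinity by (\ref{eq:step}). But $g$ is bounded on $O$, so the forecasts
converge to $p$. If $G$ is differentiable at $p$, then $g$ is continuous at $p$,
and summing the increments gives
\begin{equation}\label{eq:cone}
g(p)-g(q)\in\Gamma_e .
\end{equation}
This holds for every $q\in O$ and almost every $p\in O$.

Let $O'$ be a smaller concentric ball, and let $G_\tau$ be the convolution of
$G$ with a nonnegative smooth kernel of small radius $\tau$. Averaging
(\ref{eq:cone}) over translates shows that $\nabla G_\tau$ also satisfies
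(\ref{eq:cone}) on $O'$. Hence its derivative $M$ at any point of $O'$ satisfies
\begin{equation}\label{eq:matrix}
|Me|\le\Lambda\,e\cdot Me\quad\mbox{for all unit vectors } e.
\end{equation}
Let $e_+,e_-$ be orthonormal eigenvectors for the largest and smallest
eigenvalues $\lambda_+\ge\lambda_-\ge0$ of $M$. Taking
$e=te_++\sqrt{1-t^2}\,e_-$ gives
$t\lambda_+\le\Lambda(t^2\lambda_++\lambda_-)$. With $t=1/(2\Lambda)$, this says
that $\lambda_+\le4\Lambda^2\lambda_-$.

The gradient of a smooth convex function is injective on the set where its
Hessian is nonsingular. Consequently
\[
\int_{O'}\|\nabla^2G_\tau\|^d\ \le\ C\int_{O'}\det\nabla^2G_\tau
\ \le\ C\,\mathrm{vol}\bigl(\nabla G_\tau(O')\bigr),
\]
and the right side is bounded independently of $\tau$. As $d>1$, weak
compactness in $L^d$ shows that the distributional Hessian of $G$ on $O'$ is a
function. It cannot vanish almost everywhere, since $G$ would then be affine on
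$O'$, contrary to (\ref{eq:step}).

So (\ref{eq:alex}) holds at some $q\in O'$ with $H\ne0$. Letting $p\to q$ in
(\ref{eq:cone}) shows that $H$ satisfies (\ref{eq:matrix}). By the eigenvalue
bound, $H$ is positive definite.
\end{proof}

At such a point, truthfulness forces the trader's return to have ellipsoidal
symmetry.

\begin{lemma}\label{lem:ellipsoid}
At the point $q$ of Lemma~\ref{lem:hessian}, there is a norm $\|\cdot\|$, given
by an inner product, with $\eta N_q(v)\le\|v\|\le N_q(v)$ for all $v$.
\end{lemma}
\begin{proof}
Choose $r_n\to0$ and budgets $b_n$ with $\epsilon(b_n)/r_n\to0$. Let $x_{n,v}$ be
the contract issued at $q$ for the report $(q+r_nv,b_n)$, and put
\[
V_n(v)=\frac{x_{n,v}(q+r_nv)}{b_nr_n},\qquad z_n(v)=\frac{\nabla x_{n,v}}{b_n}.
\]
On any bounded set of $v$, these are defined for all large $n$. By (M1), $V_n$
is convex and $z_n(v)$ is a subgradient at $v$. Efficiency and (\ref{eq:cap})
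give $\eta N_q-o(1)\le V_n\le N_q$. Along a subsequence, $V_n$ converges locally
uniformly to a convex function $V$ with $\eta N_q\le V\le N_q$.

Suppose that $V$ is differentiable at $v\ne0$. Every limit point of the bounded
sequence $z_n(v)$ is a subgradient of $V$, so $z_n(v)\to\nabla V(v)$. The
corresponding new forecast is $q+t_nv$, with $0\le t_n\le r_n$. By
Lemma~\ref{lem:potential} and (\ref{eq:alex}),
\[
z_n(v)=\frac{t_n}{b_n}\bigl(Hv+o(1)\bigr)+O(r_n).
\]
Since $Hv\ne0$, it follows that $\nabla V(v)$ is a multiple of $Hv$.

In the coordinates $H^{1/2}v$, the locally Lipschitz function $V$ thus has a
radial gradient almost everywhere. Its derivative along the rotations of any
plane vanishes almost everywhere, so it is invariant under those rotations. As
$d\ge2$, it is constant on the ellipsoid $v\cdot Hv=1$. Let $\|v\|$ be the
multiple of $\sqrt{v\cdot Hv}$ that agrees with $V$ there. The claimed
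inequalities hold on the ellipsoid, and hence everywhere by homogeneity.
\end{proof}

\begin{theorem}\label{thm:memoryless}
An $\eta$-efficient memoryless straight-line mechanism has
$\eta\le\delta/(1-\delta)$ in the multi-outcome market, and
$\eta\le2\delta/\sqrt d$ in the multidimensional market with separable payoffs.
\end{theorem}
\begin{proof}
We may assume $\eta>0$. Since $q^*$ was arbitrary and $O$ can be arbitrarily
small, the conclusion of Lemma~\ref{lem:ellipsoid} holds for a dense set of
$q\in Q$. At these points $\|q-\omega\|\le N_q(q-\omega)\le1$ for every outcome.
In the first market,
\[
1\ \ge\ \|e_1-q\|\ \ge\ \eta N_q(e_1-q)=\eta\,\frac{1-q_1}{q_1},
\]
and we let $q_1\to\delta$. In the second, a uniformly random outcome has
covariance $I/4$, so
\[
1\ \ge\ \mathbb{E}\|q-\omega\|^2\ \ge\ \frac14\sum_i\|e_i\|^2
\ \ge\ \frac{\eta^2}4\sum_i\frac1{q_i^2},
\]
and we let $q\to\delta\one$.
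\end{proof}

\section{A memoryless mechanism}\label{sec:spherical}
Our first mechanism is a market scoring rule in which the deposit limits the
angle through which a trader may turn the forecast. Let $p\mapsto\hat p$ be an
affine bijection onto a hyperplane that misses the origin of a
$(d+1)$-dimensional inner product space. We choose this map in the proof below.
Put
\[
\kappa=\max_{\omega\in\Omega}\|\hat\omega\|,\qquad
S_q(\omega)=\frac{\langle\hat\omega,\hat q\rangle}{\|\hat q\|},\qquad
m(q,q')=\kappa\,\angle(\hat q,\hat q').
\]
Then $m$ is a metric, $|S_{q'}-S_q|\le m(q,q')$ on $\Omega$, and
$S_q(p)=\|\hat p\|\cos\angle(\hat p,\hat q)$.

A hard limit on $m$ would elicit only the direction of the belief. To elicit its
distance as well, we charge for the last part of the deposit. For
$0\le\gamma<1/2$, define
\[
\psi(t)=\begin{cases}
0& 0\le t\le1-2\gamma,\\
\gamma-\sqrt{\gamma^2-(t-1+2\gamma)^2}&1-2\gamma\le t\le1-\gamma,\\
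+\infty&t>1-\gamma.\end{cases}
\]
This function is convex and nondecreasing, and $b\,\psi(m/b)$ is nonincreasing in
$b$. If $\gamma>0$, it is differentiable below $1-\gamma$, and its slope tends to
infinity there.

On a report $(p,b)$, the {\em Spherical Margin Mechanism} does the following.
\begin{enumerate}
\item Move to a point $q'\in Q$ that maximizes $S_{q'}(p)-b\,\psi(m(q,q')/b)$,
breaking ties in a fixed way.
\item Issue the contract $S_{q'}-S_q-b\,\psi(m(q,q')/b)$.
\end{enumerate}

\begin{theorem}\label{thm:spherical}
The Spherical Margin Mechanism has the following properties.
\begin{enumerate}
\item It is a memoryless, sybilproof straight-line mechanism.
\item It is strict if $\gamma>0$.
\item For a suitable map $p\mapsto\hat p$, it is $(1-2\gamma)\eta$-efficient,
where $\eta=\delta/(1-\delta)$ in the multi-outcome market and
$\eta=2\delta/(\sqrt d+1)$ in the multidimensional market.
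\end{enumerate}
\end{theorem}
\begin{proof}
Write $\phi=\angle(\hat q,\hat p)$, which is less than $180^\circ$, and
$\theta=\angle(\hat q,\hat q')$.

(1): The mechanism chooses the best contract for the reported belief from a menu
that contains zero and improves with $b$. This gives (M1). The trader loses at
most $m+b\psi(m/b)\le(1-\gamma)b+\gamma b$, which gives (M2). The scores
telescope, the fees are nonnegative and $S$ is proper, which gives (M4) and
(M5).

The segment $[q,p]$ projects to the unique shortest arc between the directions
of $\hat q$ and $\hat p$. If $q'$ were off the segment, the point on it at angle
$\min\{\theta,\phi\}$ from $\hat q$ would carry no larger fee and make a strictly
smaller angle with $\hat p$. So every maximizer lies on the segment. For large
$b$ there is no fee and $q'=p$. This gives (M3).

Suppose that consecutive reports with budgets $b_j$, of total $b$, move the
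forecast by distances $m_j$ and end at $q''$. By convexity and the triangle
inequality, their fees add up to
\[
\sum_jb_j\,\psi(m_j/b_j)\ \ge\ b\,\psi\Bigl(\sum_jm_j/b\Bigr)
\ \ge\ b\,\psi(m(q,q'')/b).
\]
Their combined contract is thus dominated by one on the menu for budget $b$.

(2): Fix $q$ and $b$. It suffices to show that a point $q'$ is a maximizer for
at most one belief $p$. Along the segment, the objective is
$\|\hat p\|\cos(\phi-\theta)-b\,\psi(\kappa\theta/b)$. If $p\ne q$, its slope at
$\theta=0$ is positive. So $q'=q$ only when $p=q$. Otherwise $p$ lies on the ray
from $q$ through $q'$, at or beyond $q'$, and optimality gives
\[
\|\hat p\|\sin(\phi-\theta)=\kappa\,\psi'(\kappa\theta/b).
\]
(If $\theta=\phi$, the left derivative of the objective must be nonnegative,
which forces $\psi'=0$.) The left side is the distance from $\hat p$ to the line
spanned by $\hat q'$. Along the ray it is a fixed positive multiple of $|p-q'|$,
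so the equation determines $p$.

(3): Turning through an angle of at most $\theta_0=(1-2\gamma)b/\kappa$ carries
no fee. Hence the profit is at least $\|\hat p\|(\theta_0\sin\phi-\theta_0^2)$.
This follows from Taylor's theorem if $\phi\ge\theta_0$, and the bound is
negative otherwise. It remains to show that
$\|\hat p\|\sin\phi\ge\eta\kappa N_q(p-q)$.

We have $N_q(p-q)=y(p)$ for a contract of the form $y(\omega)=\omega_i/q_i-1$ or,
in the second market, $y(\omega)=(1-\omega_i)/(1-q_i)-1$. Write
$y(\omega)=\langle y^*,\hat\omega\rangle$. Since $y^*$ is orthogonal to $\hat q$,
we get $y(p)\le\|y^*\|\,\|\hat p\|\sin\phi$. So it suffices to show that
$\kappa\|y^*\|\le1/\eta$.

In the multi-outcome market, take $\hat p=p\in\mathbb{R}^k$ with the inner
product
\[
\langle u,v\rangle=\sum_iu_iv_i-\delta\Bigl(\sum_iu_i\Bigr)\Bigl(\sum_iv_i\Bigr),
\qquad\mbox{so that}\qquad S_q(e_i)=\frac{q_i-\delta}{\sqrt{|q|^2-\delta}} .
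\]
It is positive definite because $k\delta<1$, and $\kappa^2=1-\delta$. Put
$a=q_i-\delta\in[0,1-k\delta]$. Then $q_iy^*=e_i-a\one/(1-k\delta)$. Using
$(1-\delta)/\delta\ge k-1$,
\[
q_i^2\|y^*\|^2=1-\delta-2a+\frac{ka^2}{1-k\delta}
\ \le\ 1-\delta+(k-2)a\ \le\ (1-\delta)\Bigl(1+\frac a\delta\Bigr)^2
=(1-\delta)\frac{q_i^2}{\delta^2}.
\]
Thus $\kappa\|y^*\|\le(1-\delta)/\delta$.

In the multidimensional market, take $\hat p=(2p-\one,\,d^{1/4})$ with the
standard inner product, so that $\kappa^2=d+\sqrt d$. For the first form of $y$
we have $2q_iy^*=(e_i,\,-(2q_i-1)d^{-1/4})$, and the second form is symmetric.
Hence $\|y^*\|^2\le(1+d^{-1/2})/(4\delta^2)$ and
$\kappa\|y^*\|\le(\sqrt d+1)/(2\delta)$.
\end{proof}

\section{A mechanism with memory}\label{sec:memory}
A market maker that remembers its position can identify the expected outcome
$\pi$ to which it is most exposed. It need only ensure that the next trade is
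paid for, as judged by $\pi$, by the movement of the forecast. This constrains
the menu along the single direction $\pi-q$, which is much weaker than
ellipsoidal symmetry. We measure the error of $q$, as judged by $\pi$, with a
function of the following kind.

\begin{definition}\label{def:potential}
Let $\rho\ge1$. A function $F$ on $P\times Q$ with Lipschitz gradient is a
{\bf $\rho$-potential} if the following hold for every $(\pi,q)$, with uniform
constants. Put $u=\pi-q$ and $w=-\nabla_qF(\pi,q)$.
\begin{enumerate}
\item[(a)] $w\cdot u\ge c|u|^2$ and $|w|\le C|u|$.
\item[(b)] The projection $\Pi v=v-\frac{w\cdot v}{w\cdot u}u$ satisfies
$N_q(\Pi v)\le\rho N_q(v)$ for all $v$. (If $u=0$, let $\Pi$ be the identity.)
\item[(c)] There are contracts $(S_p)_{p\in Q}$, which may depend on $(\pi,q)$,
such that $|S_p|\le C$ on $P$, $S_p(p)-S_{p'}(p)\ge c|p-p'|^2$, and for all
$\pi'\in P$ and $p\in Q$,
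\[
F(\pi',p)+S_p(\pi')\le F(\pi',q)+S_q(\pi')+C|\pi'-\pi|^2 .
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:exist}
The multi-outcome market has a $1/(2\delta)$-potential. The multidimensional
market has a $(d^{1/s}/\delta)$-potential for every even integer $s\ge2$.
\end{lemma}
\begin{proof}
It is enough to check (b) for $u\ne0$, at the vertices $v=q-\omega$ of the set
$\{N_q\le1\}$.

In the first market take $F(\pi,q)=-\sum_i\pi_i\log q_i$. The logarithmic rule
$S_p(\pi')=-F(\pi',p)$ satisfies (c). Put $a_i=u_i/q_i$. Then
$w\cdot v=\sum_ia_iv_i$, $\sum_iq_ia_i=0$, and
$\chi:=w\cdot u=\sum_iq_ia_i^2$, so (a) holds. Coordinate $i$ of $\Pi(q-e_j)$,
divided by $q_i$, equals
\[
1-\frac{[i=j]}{q_j}+\frac{a_ia_j}\chi .
\]
For $i=j$ this is at most $1$. For $i\ne j$, regard $a$ and
$f=e_i/(2q_i)+e_j/(2q_j)$ as random variables under $q$. By Cauchy--Schwarz,
\[
a_ia_j\le\Bigl(\frac{a_i+a_j}2\Bigr)^2=\mathrm{Cov}(a,f)^2
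\le\chi\Bigl(\frac1{4q_i}+\frac1{4q_j}-1\Bigr)
\le\chi\Bigl(\frac1{2\delta}-1\Bigr).
\]
This proves (b).

In the second market take $F(\pi,q)=\Phi(\pi-q)$, where
$\Phi(u)=\frac12|u|_s^2$ and $|\cdot|_s$ is the $s$-norm. The function $\Phi$ is
even, homogeneous of degree two and smooth away from $0$, so its gradient is
$L$-Lipschitz for some $L$. We have $w=\nabla\Phi(u)$, $w\cdot u=|u|_s^2$ and
$|w\cdot v|\le|u|_s|v|_s$. This gives (a), and also
$|\Pi v-v|_\infty\le|v|_s$. For $v=q-\omega$ we obtain
$N_q(\Pi v)\le1+d^{1/s}(1-\delta)/\delta\le d^{1/s}/\delta$, which is (b).

For (c), write $v=\Pi v+tu$ and define the quadratic form
$R(v)=\Phi(tu)+\frac L2|\Pi v|^2$. By (a), $c|v|^2\le R(v)\le C|v|^2$. Since
$\nabla\Phi(tu)=tw$ is orthogonal to $\Pi v$, we have $\Phi\le R$, with equality
at $u$. The gradient of $R-\Phi$ is uniformly Lipschitz, so
$(R-\Phi)(\pi'-q)\le C|\pi'-\pi|^2$. Let $S_p(\omega)=R(\omega)-R(\omega-p)$,
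which is affine in $\omega$ and bounded on $P$. Then
$S_p(p)-S_{p'}(p)=R(p-p')$, and
\[
F(\pi',p)+S_p(\pi')\le R(\pi')=F(\pi',q)+S_q(\pi')+(R-\Phi)(\pi'-q).
\]
This proves (c).
\end{proof}

Fix a $\rho$-potential and $0<\gamma<1/2$. Constants may now depend on both. The
next lemma supplies the menu: a trader with disagreement $v$ will be sold a
subgradient of $V$ at $v$.

\begin{lemma}\label{lem:menu}
Let $\eta_0=1/((1+\gamma)\rho+\gamma)$. For each $(\pi,q)$ there is a sublinear
function $V$, with $\eta_0N_q\le V\le N_q$, such that:
\begin{enumerate}
\item Nonzero vectors at which $V$ has a common subgradient lie on the same ray.
\item For every $v\ne0$ and $z\in\partial V(v)$, there is $\mu\in[c,C]$ with
$z\cdot u=\mu\,(w\cdot v)/|v|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $v=\Pi v+tu$, and let $V=\eta_0(V_1+\gamma V_2)$, where
\[
V_1(v)=\max\{N_q(v),\,(1+\gamma)N_q(\Pi v)\},\qquad
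V_2(v)=\alpha\sqrt{|\Pi v|^2+|tu|^2}.
\]
By (a), the norm $V_2$ is uniformly comparable to $|v|$, and we fix $\alpha>0$ so
that $V_2\le N_q$ always. By (b), $\eta_0N_q\le V\le N_q$. A common subgradient
at $v$ and $v'$ implies $V(v+v')=V(v)+V(v')$. The same equality must then hold
for the inner product norm $V_2$, which proves the first claim.

If $u=0$, then $w=0$ and the second claim is trivial. Otherwise, by (a), it
suffices to show that $z\cdot u$ equals $t|u|^2/|v|$ times a factor in $[c,C]$.
This is true of $\nabla V_2(v)\cdot u=\alpha^2t|u|^2/V_2(v)$. We show the same
for $z_1\cdot u$, for any $z_1\in\partial V_1(v)$, with a factor in $[0,C]$.

Since $V_1(\Pi v)=(1+\gamma)N_q(\Pi v)\le V_1(v)$, we have
$t\,z_1\cdot u\ge0$. There is a constant $c'>0$ such that $|tu|<c'|v|$ implies
$N_q(v)<(1+\gamma)N_q(\Pi v)$. In that case $V_1$ is locally constant in the
direction $u$, so $z_1\cdot u=0$. If instead $|tu|\ge c'|v|$, then
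$|z_1\cdot u|\le C|u|\le(C/c')\,|t||u|^2/|v|$.
\end{proof}

The {\em Adaptive Margin Mechanism} uses large constants $A,B,K$ and the
function $\psi$ of section~\ref{sec:spherical}. Let $Y$ be the sum of the
contracts issued so far.
\begin{enumerate}
\item Let $\pi$ maximize $\Psi(\pi')=Y(\pi')+F(\pi',q)-A|\pi'|^2$ over $P$. Take
$S$ from Definition~\ref{def:potential} and $V$ from Lemma~\ref{lem:menu}.
Receive the report $(p,b)$, and put $v=p-q$. If $v=0$, issue the zero contract.
\item If $b\ge B$, issue $S_p-S_q$ and move to $p$.
\item If $b<B$, let $\bar b>0$ solve $\bar b+K\bar b^2=b$, and put
$\fee_b(\beta)=K\beta^2+\bar b\,\psi(\beta/\bar b)$. Let $\beta\ge0$ maximize
$\beta V(v)-\fee_b(\beta)$. Take $z\in\partial V(v)$ and $\mu$ as in
Lemma~\ref{lem:menu}, and set
\[
x(\omega)=\beta\,z\cdot(\omega-q)-\fee_b(\beta),\qquad q'=q+\beta\mu\,v/|v| .
\]
\end{enumerate}

\begin{theorem}\label{thm:memory}
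For suitable $A,B,K$, the Adaptive Margin Mechanism is a strict,
$(1-2\gamma)\eta_0$-efficient straight-line mechanism. Consequently, strict
straight-line mechanisms achieve every efficiency below $2\delta$ in the
multi-outcome market, and every efficiency below $\delta$ in the
multidimensional market.
\end{theorem}
\begin{proof}
Let $C_0$ be the constant $C$ in (c), and put $B=2C_0$. Choose $A$ so that
$\Psi(\pi')+C_0|\pi'|^2$ is always concave. Then
\begin{equation}\label{eq:peak}
\Psi(\pi')\le\Psi(\pi)-C_0|\pi'-\pi|^2\quad\mbox{for all }\pi'\in P.
\end{equation}
We choose $K$ last; none of the constants $c,C$ depends on it. Since $V$ is
sublinear, each $z\in\partial V(v)$ has $z\cdot v=V(v)$ and $z\cdot v'\le V(v')$
for all $v'$. In step 3, optimality gives $V(v)=\fee_b'(\beta)\ge2K\beta$.

(M2), (M3), (M5): These are immediate in step 2. In step 3, $x(q)\le0$. Also
$z\cdot(q-\omega)\le N_q(q-\omega)\le1$, so the trader loses at most
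$\beta+\fee_b(\beta)\le(1-\gamma)\bar b+K\bar b^2+\gamma\bar b=b$. Finally,
$\beta\mu\le C|v|/K\le|v|$ for large $K$, so $q'\in[q,p]$.

(M1) and strictness: Suppose $b<B$. Another report, with disagreement $v'$ and
budget $b'\le b$, yields
\[
\beta'z'\cdot v-\fee_{b'}(\beta')\ \le\ \beta'V(v)-\fee_b(\beta')
\ \le\ \beta V(v)-\fee_b(\beta).
\]
The right side is the truthful profit, and is nonnegative. If $b'=b$ and
equality holds, then $\beta'=\beta$ because the fee is strictly convex. Hence
$V(v')=V(v)$. If this value is zero, then $v'=v=0$. Otherwise $\beta'>0$ and
$z'\cdot v=V(v)$, so $z'$ is also a subgradient at $v$, and Lemma~\ref{lem:menu}
gives $v'=v$.

Suppose $b\ge B$. By (c), step 2 is strictly truthful and yields at least
$c|v|^2$. Any report handled by step 3 yields at most $V(v)^2/(4K)$, which is no
larger when $K$ is large.

(M4): We show that $\max_P\Psi$ never increases. By (\ref{eq:peak}), it suffices
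that a trade raises $\Psi(\pi')$ by at most $C_0|e|^2$, where $e=\pi'-\pi$. In
step 2, this is (c). In step 3, put $\Delta=q'-q$. Then $|\Delta|\le C\beta$, and
$w\cdot\Delta=\beta\,z\cdot u$ by Lemma~\ref{lem:menu}. Moreover,
\begin{align*}
x(\pi')&\le\beta\,z\cdot u+C\beta|e|-K\beta^2,\\
F(\pi',q')-F(\pi',q)&\le-w\cdot\Delta+C|\Delta|\,(|e|+|\Delta|).
\end{align*}
The leading terms cancel. The increase is thus at most
$C\beta|e|+(C-K)\beta^2$, which is at most $C_0|e|^2$ once
$K\ge C+C^2/(4C_0)$. As $F$ is bounded, $Y$ stays bounded above on $P$.

Efficiency: For $b<B$, the choice $\beta=(1-2\gamma)\bar b$ shows that the profit
is at least $(1-2\gamma)\bar b\,\eta_0N_q(v)-K\bar b^2$. Since
$b-Kb^2\le\bar b\le b$, we may take $\epsilon(b)=O(b)$. The last assertion of the
theorem follows from Lemma~\ref{lem:exist}, with $\gamma$ small and $s$ large.
\end{proof}

\section{Discussion}\label{sec:discussion}
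\paragraph{Forecasts far from the boundary}
The waste is not confined to long shots. Both impossibility proofs use
efficiency only for forecasts and beliefs in an arbitrarily small neighborhood
of one point. Suppose that the guarantee is demanded only near the uniform
forecast on $k$ outcomes. The proofs then bound it by $2/k$, and by $1/(k-1)$
for memoryless mechanisms.

\paragraph{Unrestricted beliefs}
A straight-line mechanism that accepts every interior belief restricts to one on
$Q$ for every small $\delta$. By Theorem~\ref{thm:general}, it cannot guarantee
any positive efficiency on three or more outcomes.

\paragraph{Information aggregation}
In a strict mechanism, the history, the budget and the contract determine the
reported belief. So the strict versions of both our mechanisms keep the feature
of the SSM that lets later traders condition on earlier beliefs. This costs an
arbitrarily small fraction of the efficiency.

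\paragraph{Limitations and directions for future work}
Our traders are myopic, our updates are deterministic, and efficiency is a
worst-case measure for small budgets. The multidimensional bounds assume
separable payoffs and match only as $d\to\infty$. The main remaining question
concerns sybilproof mechanisms with memory. In the multi-outcome market,
Theorems~\ref{thm:general} and~\ref{thm:spherical} place their best efficiency
between $\delta/(1-\delta)$ and $2\delta$. For $d$ binary events, we do not know
whether they can avoid the factor $\sqrt d$.

\end{document}
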